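# The Least Possible Bias of Nested Sampling on a Fixed Budget of Exact Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sampling via sequential Monte Carlo estimates the marginal likelihood $\mathcal Z$ without bias, but its estimates of $\log\mathcal Z$ and of the posterior are biased. We determine how far this bias can be reduced by any adaptive algorithm that makes at most $n$ exact draws from likelihood-constrained priors and observes their likelihood values. Consider likelihoods that have no plateaus, are bounded by one, and satisfy $\mathcal Z\ge e^{-H}$. As $H\to\infty$ and $n/H^2\to\infty$, the least worst-case total variation error of a posterior draw is
$$\exp\{-(2\pi^2+o(1))\,n/H^2\}.$$
The same expression gives the least worst-case bias for $\log\mathcal Z$ among estimators with mean squared error at most one. The lower bound comes from a spike-and-slab example. A new algorithm matches it over the whole class, while spending almost all of its budget on one ordinary nested sampling run. In contrast, every rank-based choice of nested sampling weights has worst-case posterior error at least of order $H^2/n$. Only draws are counted as cost.

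## 1. Introduction

Given a prior $\eta$ on a space $E$ and a likelihood $\mathcal L:E\to\mathbb R_{\ge0}$, Bayesian computation is concerned with the *evidence* and the *posterior*,
$$\mathcal Z=\int_E\mathcal L(x)\,\eta(dx),\qquad \pi_{\mathcal L}(dx)=\mathcal L(x)\,\eta(dx)/\mathcal Z .$$
(Without a subscript, $\pi$ denotes the usual constant.) *Nested sampling* (NS; Skilling, 2006) approximates both by drawing from the prior subject to a rising constraint on the likelihood. Its asymptotic theory under exact sampling is given by Chopin and Robert (2010). Walter (2017) showed that, for an infinite run with $N$ particles, the weights $(1-1/N)^t$ make the evidence estimator unbiased.

Salomone et al. (2018) introduced *nested sampling via sequential Monte Carlo* (NS-SMC) and an adaptive version (ANS-SMC). They proved that NS-SMC is unbiased for $\mathcal Z$, even with Markov chain moves, and consistent for posterior expectations. Their Appendix C suggests that the preferable weights depend on whether $\mathcal Z$ or $\log\mathcal Z$ is wanted. This leaves the question of how nearly their unbiasedness result extends to $\log\mathcal Z$ and $\pi_{\mathcal L}$, which are the quantities usually reported. We show that the answer is decided by spike-and-slab likelihoods, the kind used in their first experiment.

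Several general methods for reducing bias are known. With a random running time, one can use randomised truncation (Rhee and Glynn, 2015) or perfect simulation (Lee et al., 2014). With a fixed number $n$ of independent prior samples, Cui and Liu (2025) show that exact posterior sampling is impossible, and obtain error $O(n^{-k})$ for each fixed $k$. Under mixing conditions, iterated conditional SMC converges geometrically when the population size is proportional to the number of levels (Andrieu et al., 2018). This suggests that order $H^2\log(1/\delta)$ draws should suffice for accuracy $\delta$, given a good schedule of about $H$ levels. We know of no earlier lower bound of this order for constrained-prior sampling, and of no result identifying the constant.

This work makes the following contributions. Except where stated otherwise, they concern exact draws and likelihoods without plateaus that satisfy $0\le\mathcal L\le1$ and $\mathcal Z\ge e^{-H}$.

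1. A non-asymptotic lower bound is proved for every adaptive algorithm that sees only the likelihood values of at most $n$ draws (Proposition 1). It covers posterior sampling, and estimation of $\log\mathcal Z$ with mean squared error at most one.

2. An algorithm is constructed that matches the lower bound over the entire class, including the constant $2\pi^2$ in the exponent, as $H\to\infty$ and $n/H^2\to\infty$ (Proposition 4 and Corollary 1). This is the main result. It shows that a posterior spread over arbitrarily many likelihood levels is asymptotically no harder than one with two phases.

3. Each ingredient of this statement is shown to matter. The worst-case posterior error is at least of order $H^2/n$ if the weights are rank-based, or if $H$ bounds only the Kullback–Leibler divergence (Proposition 2). If the budget may be random, $O(H^2)$ expected draws give zero bias (Proposition 3).

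Section 2 sets out the model, and Section 3 proves the lower bounds. Section 4 develops an exact sampler, which Section 5 uses to build the optimal algorithm. Section 6 concludes. The proof of Proposition 4 is in Appendix A.

## 2. Nested sampling on a fixed budget

Write $S(l)=\eta(\mathcal L>l)$, and call $-\log S(l)$ the *depth* of the threshold $l$. Let $\mathcal C_H$ be the class of pairs $(\eta,\mathcal L)$ such that $0\le\mathcal L\le1$, $\mathcal Z\ge e^{-H}$, and $\mathcal L(X)$ has no atoms for $X\sim\eta$.

A *query* at $l\ge0$ produces a fresh draw $X\sim\eta(\,\cdot\mid\mathcal L>l)$ and reveals $\mathcal L(X)$. If $S(l)=0$, it reveals only that fact. An *algorithm* knows $H$ and may randomise. It chooses each threshold from the values revealed so far, and has no other access to $(\eta,\mathcal L)$. It returns one of the points drawn, a number $Y$, or both. With exact moves, NS, NS-SMC and ANS-SMC are of this form once a point is resampled from their weighted output. The total variation error of that point is the largest bias among the estimated posterior probabilities.

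For algorithms that never make more than $n$ queries, define
$$\delta_{\rm post}(n,H)=\inf\,\sup_{\mathcal C_H}\|\mathrm{Law}(X_{\rm out})-\pi_{\mathcal L}\|_{\rm TV},\qquad
\delta_{\log}(n,H)=\inf\,\sup_{\mathcal C_H}|\mathbb EY-\log\mathcal Z|.$$
The second infimum is restricted to algorithms with $\mathbb E(Y-\log\mathcal Z)^2\le1$ throughout $\mathcal C_H$.

An NS run with $N$ particles starts with $N$ queries at zero. It then repeatedly discards the particle of least likelihood and replaces it by a query at that likelihood. The depths of the discarded particles form a Poisson process of rate $N$ (Guyader et al., 2011; Huber and Schott, 2014; Walter, 2017).

Like Salomone et al. (2018, Remark 2), we obtain thresholds from a *pilot run*. Run NS with $N_0$ particles, put $l_0=0$, and let $l_j$ be the likelihood of the $(jN_0)$-th discarded particle, for $j=1,\dots,J$. Let $t_j$ be the depth of $l_j$, and set $\Delta=\max_{j\le J}|t_j-j|$. Each $t_j$ is a sum of $jN_0$ independent exponentials of rate $N_0$. Hence $t_j-j$ is a martingale, and
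$$\mathbb E\,e^{u(t_J-J)}\le e^{u^2J/N_0},\qquad |u|\le N_0/2. \tag{1}$$

## 3. Lower bounds via a spike-and-slab example

Let $\eta$ be the exponential distribution on $(0,\infty)$ with unknown rate $\theta>0$. For $b,d>0$ and $0\le\kappa<1$, put
$$\mathcal L_\kappa(x)=\frac{1+b\left[(1-\kappa)\,\mathbb I\{x>d\}+\kappa(1-e^{-x})\right]}{1+b}.$$
We call $\{x>d\}$ the *spike*. If $\kappa>0$ and $1+b\le e^H$, the problem belongs to $\mathcal C_H$ for every $\theta$. The parameter $\kappa$ serves only to remove plateaus. As $\kappa\to0$, the posterior probability of the spike and the quantity $\log((1+b)\mathcal Z)$ converge, uniformly in $\theta$, to
$$P(\theta)=\frac{(1+b)e^{-\theta d}}{1+be^{-\theta d}},\qquad F(\theta)=\log(1+be^{-\theta d}). \tag{2}$$

Every non-empty constraint set is a half-line whose endpoint does not depend on $\theta$. By memorylessness, the $i$-th query returns this endpoint plus $E_i$, where $E_1,\dots,E_n$ are independent exponentials of rate $\theta$. Thus any real output $g$ of an adaptive algorithm is a function of $(E_1,\dots,E_n)$ and a random seed, and this function does not depend on $\theta$.

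Suppose that $\mathbb E_\theta|g|<\infty$ for all $\theta>0$. The joint density of the $E_i$ is $\theta^n\exp(-\theta\sum_iE_i)$, so $G(\theta)=\mathbb E_\theta\, g$ extends holomorphically to $\operatorname{Re}\theta>0$, with
$$|G(\theta)|\le\left(\frac{|\theta|}{\operatorname{Re}\theta}\right)^{n}\mathbb E_{\operatorname{Re}\theta}|g|. \tag{3}$$

The functions in (2), on the other hand, are singular at the complex zeros of the evidence. Such zeros are the classical signature of a phase transition (Yang and Lee, 1952). The following result turns this mismatch into a lower bound. For Bernoulli factories, the link between analytic continuation and exponentially accurate simulation is due to Nacu and Peres (2005).

**Proposition 1 (Lower bound for all algorithms).** *There is an absolute constant $C$ such that, for all $H\ge10$ and $n\ge1$, both $\delta_{\rm post}(n,H)$ and $\delta_{\log}(n,H)$ are at least*
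$$\left(2+\frac n{H^2}\right)^{-C}\exp\left\{-2\pi^2\left(1+\frac C{H^2}\right)\frac n{H^2}\right\}.$$

*Proof.* Take $b=e^d=e^H-1$, so that $d>9$. Write $s(\theta)=(1+e^{d(\theta-1)})^{-1}$. Then $P=(1+1/b)s$ and $F'=-d\,s$.

Consider an algorithm with worst-case error strictly less than $\delta$. For posterior sampling, let $g=\mathbb I\{X_{\rm out}>d\}$. For the log-evidence, let $g=Y+H$. Choose $\kappa$ so small that $|G-P|\le\delta$, respectively $|G-F|\le\delta$, on $(0,\infty)$, and that
$$\mathbb E_\theta|g|\le2+F(\theta)\le3+d(1-\theta)_+.$$

Substitute $\theta=e^{z/d}$ with $z=x+iy$. Put $y_k=d\arctan(k\pi/d)$ for $k=1,2$, and consider the strip $0\le y\le y_2$. In this strip $d(1-\operatorname{Re}\theta)\le|x|+2\pi^2/d$, so (3) gives
$$|G(e^{z/d})|\le C(1+|x|)M,\qquad M=(1+4\pi^2/d^2)^{n/2}.$$
For $\xi\ge0$, let $w(z)=\exp(i\xi z-z^2)$, so that $|w(z)|=\exp(-\xi y+y^2-x^2)$. Moving the line of integration to $y=y_2$ yields
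$$\left|\int_{\mathbb R}G\,w\,dx\right|+\left|\int_{\mathbb R}G\,w'\,dx\right|\le C(1+\xi)Me^{-\xi y_2}. \tag{4}$$

The function $s(e^{z/d})$ has exactly one pole in the strip. It lies at $z_1=d\log\theta_1$, where $\theta_1=1+i\pi/d$, and has residue $-1/\theta_1$. Here $\operatorname{Im}z_1=y_1>1$ and $0<\operatorname{Re}z_1<1$, so $|w(z_1)|\ge e^{-\xi y_1}$.

We have $|s|\le2$ whenever $d\,|\operatorname{Re}\theta-1|\ge1$, which covers all sufficiently large $|x|$. The same bound holds on the whole upper edge. Indeed, there $\theta=r(1+2\pi i/d)$ with $r>0$, and if $d|r-1|<1$ then $e^{d(\theta-1)}$ has positive real part. The residue theorem now gives
$$\left|\int_{\mathbb R}\theta^j s\,w\,dx\right|\ge\pi e^{-\xi y_1}-Ce^{-\xi y_2},\qquad j=0,1. \tag{5}$$

Note that $\int Pw\,dx=(1+1/b)\int sw\,dx$, and that integration by parts gives $\int Fw'\,dx=\int\theta sw\,dx$. In either case, (4) and (5) imply
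$$e^{-\xi y_1}\le C(1+\xi)\left(\delta+Me^{-\xi y_2}\right).$$
We have $y_2-y_1\ge2$. Take $\xi=(\log M+\log(2+\log M)+C')/(y_2-y_1)$, with the absolute constant $C'$ so large that the term containing $M$ is at most half of the left side. Then
$$\log(1/\delta)\le\frac{y_1}{y_2-y_1}\log M+C\log(2+\log M).$$
The result follows because $y_1/(y_2-y_1)=1+O(d^{-2})$, $\log M\le2\pi^2n/d^2$ and $d=H-O(e^{-H})$. ∎

**Remark 1.** Exact sampling is an admissible move in NS-SMC. Hence no processing of the likelihood values from NS-SMC can improve on Proposition 1 for all invariant kernels.

The usual estimators remain far from this bound. Call an algorithm *rank-based* if it has the following three properties:

- Each threshold is zero or an observed likelihood value.
- It returns $X_i$ with probability proportional to $V_i\mathcal L(X_i)$, for volumes $V_i\ge0$ that are not all zero.
- The choice of thresholds, the stopping time and the volumes depend only on the seed and the ordering of the observed values.

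This includes NS with any deterministic or simulated volume sequence, ANS-SMC, and NS-SMC with pilot thresholds, each run for a fixed number of iterations.

**Proposition 2 (Two polynomial lower bounds).** *There is an absolute constant $c>0$ such that, for $H\ge10$ and $n\ge H^2$, an algorithm making at most $n$ queries has worst-case total variation error at least $cH^2/n$ in each of the following cases.*

*(a) The algorithm is rank-based, and the worst case is over $\mathcal C_H$.*

*(b) The algorithm is arbitrary, and the condition $\mathcal Z\ge e^{-H}$ in $\mathcal C_H$ is weakened to $\mathrm{KL}(\pi_{\mathcal L}\|\eta)\le H$.*

*Proof.* Let $f_\theta$ be the density of $(E_1,\dots,E_n)$. For $u>0$,
$$\int\left(\sqrt{f_1}-\sqrt{f_{1+u}}\right)^2=2-2\left(\frac{2\sqrt{1+u}}{2+u}\right)^n\le\frac{nu^2}4. \tag{6}$$

(a) Take $b=e^d=e^H-1$, and let $\delta$ be the worst-case error. The joint law of the points and volumes depends on neither $b$ nor $\kappa>0$. Let $W$ be the normalised weight of the spike in the limit $\kappa\to0$. Halving $1+b$ with $d$ fixed replaces $W$ by $\phi(W)$ and $P$ by $\phi(P)$, where $\phi(x)=x/(2-x)$. Hence
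$$|\mathbb E_\theta W-P(\theta)|\le\delta,\qquad|\mathbb E_\theta\phi(W)-\phi(P(\theta))|\le\delta.$$
On $[0,1]$ we have $0\le\phi'\le2$ and $\phi''\ge1/2$. Taylor's theorem therefore gives $\mathbb E_\theta(W-P(\theta))^2\le12\delta$.

By (6), the laws at $\theta=1$ and $\theta'=1+n^{-1/2}$ are within total variation distance $1/2$. Integrating the inequality $(W-P(1))^2+(W-P(\theta'))^2\ge\frac12(P(1)-P(\theta'))^2$ against $\min(f_1,f_{\theta'})$ gives
$$24\delta\ge\tfrac14(P(1)-P(\theta'))^2\ge cd^2/n.$$

(b) Take $d=100n/H$, $\beta=H/(2d)\le1/200$ and $1+b=\beta e^d$. Then $\beta/(1+\beta)\le P(1)\le\beta$ and $P(1+1/d)\le\beta/e$. At $\kappa=0$, both posteriors have divergence at most $\beta\log(1+b)\le H/2$. Both problems are therefore admissible for small $\kappa>0$.

If the error were at most $\beta/10$, the output would lie in the spike with probability at least $0.89\beta$ in the first problem and at most $0.47\beta$ in the second. The left side of (6), with $u=1/d$, would then be at least $(\sqrt{0.89}-\sqrt{0.47})^2\beta>0.06\beta$. The right side equals $\beta/200$, a contradiction. So the error exceeds $\beta/10=H^2/(2000n)$. ∎

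## 4. Exact simulation with a random budget

This section shows how to sample exactly from the part of the posterior that lies between two thresholds. We slice the likelihood by height, as in Polson and Scott (2014), and walk among the levels, as in diffusive nested sampling (Brewer et al., 2011). The walk is made exact by coupling from the past (Propp and Wilson, 1996), which Morina et al. (2022) apply to similar chains driven by coins of unknown bias. For our purposes, the important point is that the cost is only quadratic in the number of levels.

Given thresholds $0\le\ell_0<\dots<\ell_h$ with $S(\ell_{h-1})>0$, define
$$\gamma(dx)=\frac{(\min\{\mathcal L(x),\ell_h\}-\ell_0)_+}{S(\ell_0)}\,\eta(dx),\qquad
\hat\gamma=\sum_{j<h}e^{-j}(\ell_{j+1}-\ell_j),\qquad s_j=\frac{e^jS(\ell_j)}{S(\ell_0)}.$$
Thus $\gamma(E)=\int_{\ell_0}^{\ell_h}S(l)\,dl/S(\ell_0)$, and $\hat\gamma$ is a known approximation to this mass.

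**Lemma 1.** *Suppose that $A^{-1}\le s_j\le A$ for $j<h$. There is a trial, not requiring knowledge of $A$, whose outcome is*

- *a marker, with some probability $\rho\ge1/(3A)$;*
- *a queried point in $dx$, with probability $\rho\,\gamma(dx)/\hat\gamma$;*
- *nothing, otherwise.*

*Its number of queries is stochastically bounded by $CA^2h^2$ times a geometric variable of mean two, with $C$ absolute.*

*Proof.* Put $\beta_j=e^{-j}(\ell_{j+1}-\ell_j)/\hat\gamma$ and $n_j=\lceil h\beta_j\rceil$. Form a path consisting of $h$ marker sites of level zero, followed by $n_j$ ordinary sites of level $j$, for $j=0,\dots,h-1$. It has at most $3h$ sites. Let $\nu$ give mass $s_j/\Sigma$ to each site of level $j$, where $\Sigma\le3hA$ is the normalising constant.

Define a random map of the path as follows. A fair coin chooses one direction for all sites, and each site independently attempts a step in that direction. Steps off the path are refused. A downward step succeeds with probability $1/e$. An upward step from $i$ succeeds with probability $\nu(i+1)/(e\nu(i))$. This is $1/e$ within a level. Between levels it is $S(\ell_{j+1})/S(\ell_j)$, which is simulated by one query at $\ell_j$.

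The map is monotone. The resulting chain is reversible for $\nu$, and the stationary flow across each edge is $\nu(i+1)/(2e)\ge1/(6ehA^2)$. The mean passage time from $i$ to $i+1$ is at most the reciprocal of this flow. The mean passage time from bottom to top is therefore at most $50A^2h^2$. Consequently, any $\lceil100A^2h^2\rceil$ consecutive independent maps coalesce with probability at least $1/2$.

Apply monotone coupling from the past with doubling, generating each coin when it is first needed and storing it. This returns a site with law exactly $\nu$. It uses at most $8T^*$ queries, where $T^*$ is the backward coalescence time, which gives the cost bound.

If the site is a marker site, return the marker. This has probability $\rho=h/\Sigma$. If it is an ordinary site of level $j$, continue with probability $h\beta_j/n_j$. In that case, make a fresh query $X$ at $\ell_j$, and return $X$ if $\mathcal L(X)$ exceeds an independent uniform variable on $(\ell_j,\ell_{j+1})$. The probability of returning a point in $dx$ through level $j$ is
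$$\frac{\rho}{\hat\gamma\,S(\ell_0)}\,(\min\{\mathcal L(x),\ell_{j+1}\}-\ell_j)_+\,\eta(dx).$$
Summing over $j$ completes the proof. ∎

We combine these trials with the gamma device of Huber (2017). Give each trial an independent standard exponential duration, and fix an integer $r\ge2$. Let $T$ be the time of the $r$-th point in a sequence of independent trials, and let $X$ be the first point. Let $T'$ be the time of the $r$-th marker in a second, independent sequence. The *block sampler* returns $X$ and $U=\log(T'/T)$.

By Poisson thinning and marking, $X\sim\gamma/\gamma(E)$ is independent of $U$, and
$$U=u+\log(\Gamma'/\Gamma),\qquad u=\log(\gamma(E)/\hat\gamma), \tag{7}$$
where $\Gamma,\Gamma'$ are independent Gamma$(r,1)$ variables. Hence $\mathbb EU=u$ and $\operatorname{Var}U\le2/(r-1)$. For $|\operatorname{Re}z|<r$, we have $\mathbb Ee^{zU}=e^{zu}\psi(z)$, where
$$\frac1{\psi(z)}=\frac{\Gamma(r)^2}{\Gamma(r+z)\Gamma(r-z)}=\prod_{j\ge0}\left(1-\frac{z^2}{(r+j)^2}\right). \tag{8}$$

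**Proposition 3 (Zero bias with a random budget).** *For $H\ge1$ and $r\ge2$, there is an algorithm that, on $\mathcal C_H$, returns an exact posterior draw and an unbiased estimator of $\log\mathcal Z$ with variance at most $2/(r-1)$. Its expected number of queries is at most $CrH^2$, with $C$ absolute.*

*Proof.* Run a pilot with $J=\lceil H\rceil$ and $N_0=10J$. Apply the block sampler to $l_0,\dots,l_J,1$, and return $X$ and $\log\hat\gamma+U$. Here $\gamma=\mathcal L\eta$, so both outputs have the stated properties conditionally on the pilot.

Lemma 1 applies with $A=e^\Delta$, and $\hat\gamma\le eA\mathcal Z+e^{-J}\le(eA+1)\mathcal Z$. By Wald's identity, the conditional expected cost is at most $CrA^4H^2$. Finally, Doob's $L^2$ inequality and (1) give $\mathbb Ee^{4\Delta}\le8e^{16J/N_0}=8e^{1.6}$. ∎

## 5. Debiased nested sampling

The block sampler alone does not give the optimal constant. However, if the range of depths is cut into $K$ blocks, its total cost falls by a factor of order $K$. We therefore use it only within blocks. An ordinary NS run measures the depths between blocks, and the resulting noise is removed by deconvolution.

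Deconvolution is a classical route to unbiased estimation (Stefanski, 1989), and Seita et al. (2016) apply it numerically to a logistic probability under Gaussian noise. Here it must produce a valid probability vector, with an exponent that does not deteriorate as $K$ grows.

Fix $\epsilon\in(0,1/20)$ and an integer $K$ depending only on $\epsilon$, specified in Appendix A. Set
$$m=\frac{n}{(1+7\epsilon)H^2},\qquad h=\left\lceil\frac{(1+\epsilon)H}{K}\right\rceil,\qquad J=Kh,$$
$$N_0=\lceil\epsilon mH\rceil,\qquad N=\lceil mH\rceil,\qquad r=\lceil m/\epsilon\rceil+1,\qquad p=\lceil m\rceil.$$

Given pilot thresholds $l_0,\dots,l_J$, write $\mathcal L\eta=\sum_{k=0}^K\gamma_k$, where
$$\gamma_k=(\min\{\mathcal L,l_{(k+1)h}\}-l_{kh})_+\,\eta\quad(k<K),\qquad\gamma_K=(\mathcal L-l_J)_+\,\eta.$$
Let $\mathcal Z_k=\gamma_k(E)$. The pilot supplies the known quantities
$$\hat{\mathcal Z}_k=\sum_{j=kh}^{(k+1)h-1}e^{-j}(l_{j+1}-l_j)\quad(k<K),\qquad\hat{\mathcal Z}_K=e^{-J}(1-l_J),$$
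together with $\hat{\mathcal Z}=\sum_{k<K}\hat{\mathcal Z}_k$ and $w_k=\hat{\mathcal Z}_k/\hat{\mathcal Z}$.

For $k<K$, let $u_k$ be the value of $u$ in (7) for the thresholds $l_{kh},\dots,l_{(k+1)h}$, and put $u_K=0$. The remaining unknowns are
$$\lambda_i=t_{ih}-t_{(i-1)h},\qquad v_k^*=u_k-u_0-\sum_{i=1}^k(\lambda_i-h),\qquad q=\frac{\mathcal Z_K}{S(l_J)(1-l_J)}\in[0,1].$$
For $v\in\mathbb R^K$, with the convention $v_0=0$, define
$$\Phi(v)=\sum_{k<K}w_ke^{v_k},\qquad F_k(v)=\frac{e^{v_k}}{\Phi(v)}\quad(0\le k\le K),\qquad\tau=w_KF_K.$$
Then $\mathcal Z_k=\hat{\mathcal Z}_ke^{u_0+v_k^*}$ for $k<K$, and $\mathcal Z_K=q\hat{\mathcal Z}_Ke^{u_0+v_K^*}$. Hence, with all functions evaluated at $v^*$,
$$\mathcal Z=\hat{\mathcal Z}e^{u_0}\Phi\,(1+q\tau),\qquad\frac{\mathcal Z_k}{\mathcal Z}=\frac{w_kF_k}{1+q\tau}\quad(k<K),\qquad\frac{\mathcal Z_K}{\mathcal Z}=\frac{q\tau}{1+q\tau}. \tag{9}$$

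The algorithm observes independent variables $U_0,\dots,U_K$ as in (7) and $M_i\sim\mathrm{Poisson}(N\lambda_i)$, for $i=1,\dots,K$. For $z=a+i\xi\in\mathbb C^K$, put $z_0=-\sum_{k\ge1}z_k$ and $\zeta_i=\sum_{k\ge i}z_k$. If $|a|_1<r$, then (8) and the Poisson generating function show that
$$\mathcal E_z=\prod_{i=1}^Ke^{\zeta_ih}\left(1-\frac{\zeta_i}N\right)^{M_i}\prod_{k=0}^K\frac{e^{z_kU_k}}{\psi(z_k)}\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E_z=e^{z\cdot v^*}. \tag{10}$$
The first product is a complex version of the weights $(1-1/N)^t$.

Suppose that a real function is represented as $F(v)=\int e^{z\cdot v}\mu(dz)$, for a complex measure $\mu$. We estimate $F(v^*)$ by
$$F^\sharp=\operatorname{Re}\int_{\mathcal T}\mathcal E_z\,\mu(dz),\qquad\mathcal T=\{a+i\xi:\ |\xi|_*\le\Xi,\ |a|_1\le m\}, \tag{11}$$
where
$$|\xi|_*=\frac12\sum_{k=0}^K|\xi_k|,\qquad R=(1-\epsilon)\pi,\qquad\Xi=\frac{2(1-\epsilon)Rm}{1+7\epsilon}.$$
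Lemma 2 in the appendix gives explicit measures for $F_k$ and $\log\Phi$. Sums and products of functions are represented by sums and convolutions of measures.

**Algorithm 1: Debiased nested sampling**

1. **Pilot.** Run NS with $N_0$ particles to obtain $l_0,\dots,l_J$. Let $Y_0$ be the point of $[-H,0]$ nearest to $\log\hat{\mathcal Z}$.

2. **Blocks.** For each $k<K$, apply the block sampler to $l_{kh},\dots,l_{(k+1)h}$, obtaining $(X_k,U_k)$. Simulate $U_K$ directly from (7) with $u=0$.

3. **Main run.** Run NS with $N$ particles until all of them lie above $l_J$. Let $M_i$ count the discarded likelihood values in $(l_{(i-1)h},l_{ih}]$.

4. **Tail.** Make $p+1$ queries at $l_J$. Call a query successful if its likelihood exceeds an independent uniform variable on $(l_J,1)$. Let $X_K$ be the first point and $I$ its success indicator. If $p'$ of the other queries succeed, put $\hat q_j=\binom{p'}j/\binom pj$ for $0\le j\le p$.

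5. **Targets.** Form the functions
$$P_K=I\tau\sum_{j=0}^p\hat q_j(-\tau)^j,\qquad P_k=w_kF_k(1-P_K)\quad(k<K),\qquad\Psi=\log\Phi-\sum_{j=1}^p\frac{\hat q_j(-\tau)^j}j.$$

6. **Posterior.** Let $k^*$ maximise $w_k$ over $k<K$. Give each $k\ne k^*$ probability $P_k^\sharp$, and give $k^*$ the remainder. If this is a probability vector, draw $k$ from it and return $X_k$. Otherwise return the first pilot point.

7. **Log-evidence.** Put $\tilde Y=\log\hat{\mathcal Z}+U_0+\Psi^\sharp$. Return $Y=\tilde Y$ if $|\tilde Y-Y_0|\le C_1$, and $Y=Y_0$ otherwise. The constant $C_1$ depends only on $\epsilon$ and is fixed in Appendix A.

If an $(n+1)$-th query is ever needed, stop and return the first pilot point and $Y_0$.

**Proposition 4 (Bias of debiased nested sampling).** *For every $\epsilon\in(0,1/20)$ there is a constant $C_\epsilon$ with the following property. If $H\ge C_\epsilon$ and $n\ge C_\epsilon H^2$, then Algorithm 1 makes at most $n$ queries and, throughout $\mathcal C_H$,*
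$$\|\mathrm{Law}(X_{\rm out})-\pi_{\mathcal L}\|_{\rm TV}+|\mathbb EY-\log\mathcal Z|\le C_\epsilon\exp\left\{-2\pi^2(1-17\epsilon)\frac n{H^2}\right\},$$
$$\mathbb E(Y-\log\mathcal Z)^2\le C_\epsilon H^2/n.$$

The proof is given in Appendix A. Since $\epsilon$ is arbitrary, Propositions 1 and 4 together give the following.

**Corollary 1 (Optimal bias).** *As $H\to\infty$ and $n/H^2\to\infty$, at any relative rate, both $\delta_{\rm post}(n,H)$ and $\delta_{\log}(n,H)$ equal*
$$\exp\{-(2\pi^2+o(1))\,n/H^2\}.$$

Table 1 summarises the results for posterior sampling.

*Table 1: Worst-case total variation error, for large $H$ and $n/H^2$.*

| Algorithms | Condition | Queries | Error |
|---|---|---|---|
| Rank-based | $\mathcal Z\ge e^{-H}$ | at most $n$ | at least $cH^2/n$ |
| Arbitrary | $\mathrm{KL}\le H$ | at most $n$ | at least $cH^2/n$ |
| Best possible | $\mathcal Z\ge e^{-H}$ | at most $n$ | $e^{-(2\pi^2+o(1))n/H^2}$ |
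| Proposition 3 | $\mathcal Z\ge e^{-H}$ | $O(H^2)$ in expectation | $0$ |

## 6. Discussion

In the model studied here, the unbiasedness of NS-SMC for the evidence cannot be extended to the posterior on a fixed budget. Nor can it be extended to the log-evidence with mean squared error at most one. For large $H$ and small $\delta$, reducing either bias to $\delta$ takes $(1+o(1))H^2\log(1/\delta)/(2\pi^2)$ draws. All but an $O(\epsilon)$ fraction of these can come from a standard NS run, so the gap between the usual estimators and the optimum lies mainly in how the draws are used.

Algorithm 1 is intended to identify this limit and has not been tested numerically. Its constants grow rapidly as $\epsilon\to0$, and the $K$-dimensional integrals in (11) are not counted as cost. The upper bounds also assume exact draws. If each draw is within total variation distance $\delta'$ of its target, conditionally on the past, then a coupling shows that the posterior error of Algorithm 1 grows by at most $n\delta'$. The optimal exponent for short Markov chain moves remains open, as does the exact exponent for fixed $H$.

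## References

Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24.

Brewer, B. J., Pártay, L. B. and Csányi, G. (2011). Diffusive nested sampling. *Statistics and Computing* 21.

Chopin, N. and Robert, C. P. (2010). Properties of nested sampling. *Biometrika* 97.

Cui, H. and Liu, J. (2025). A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

Guyader, A., Hengartner, N. and Matzner-Løber, E. (2011). Simulation and estimation of extreme quantiles and extreme probabilities. *Applied Mathematics and Optimization* 64.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms* 50.

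Huber, M. and Schott, S. (2014). Random construction of interpolating sets for high-dimensional integration. *Journal of Applied Probability* 51.

Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

Morina, G., Łatuszyński, K., Nayar, P. and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability* 32.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.

Polson, N. G. and Scott, J. G. (2014). Vertical-likelihood Monte Carlo. arXiv:1409.3601.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms* 9.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

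Salomone, R., South, L. F., Drovandi, C., Kroese, D. P. and Johansen, A. M. (2018). Unbiased and consistent nested sampling via sequential Monte Carlo. arXiv:1805.03924, revised version.

Seita, D., Pan, X., Chen, H. and Canny, J. (2016). An efficient minibatch acceptance test for Metropolis–Hastings. arXiv:1610.06848.

Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Analysis* 1.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Walter, C. (2017). Point process-based Monte Carlo estimation. *Statistics and Computing* 27.

Yang, C. N. and Lee, T. D. (1952). Statistical theory of equations of state and phase transitions. I. *Physical Review* 87.

## Appendix A. Proof of Proposition 4

Throughout, $c$ and $C$ are positive constants depending only on $\epsilon$, and $H$ and $m$ are sufficiently large in terms of $\epsilon$. Put $\delta_0=e^{-R\Xi}$. Since
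$$R\Xi=\frac{2\pi^2(1-\epsilon)^3}{(1+7\epsilon)^2}\,\frac n{H^2}\ge2\pi^2(1-17\epsilon)\frac n{H^2},$$
it suffices to bound both biases by $C\delta_0$ and the mean squared error by $C/m$. Note that $e^{-20m}\le\delta_0\le C/m$. All intermediate variables are defined by running the algorithm without its cap on queries.

**The pilot.** We have $J/N_0\le2/(\epsilon m)$. Doob's maximal inequality and (1), with $u=\pm m$, give
$$\mathbb P(\Delta>x)\le2e^{-m(x-2/\epsilon)}.$$
Thus $\mathbb E\Delta^4\le C$. With $B=40+2/\epsilon$, the event $\mathcal G_1=\{\Delta\le B\}$ fails with probability at most $2e^{-40m}$.

Let $\mathcal Z'=\int_0^{l_J}S(l)\,dl$. By monotonicity of $S$, we have $|\log(\mathcal Z'/\hat{\mathcal Z})|\le\Delta+1$. If $\Delta\le\epsilon H-1$, then $\mathcal Z-\mathcal Z'\le e^{-t_J}\le\mathcal Z/2$, and so $|\log\hat{\mathcal Z}-\log\mathcal Z|\le\Delta+2$. Otherwise $|Y_0-\log\mathcal Z|\le H\le(\Delta+1)/\epsilon$. In all cases,
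$$|Y_0-\log\mathcal Z|\le C(1+\Delta). \tag{12}$$
On $\mathcal G_1$ we also obtain
$$|\log\hat{\mathcal Z}-\log\mathcal Z|\le B+2,\qquad w_K\le e^{B+2-\epsilon H}. \tag{13}$$

From now on, unless stated otherwise, we condition on a pilot in $\mathcal G_1$. In every block, $e^{-2B}\le s_j\le e^{2B}$ for $0\le j\le h$. It follows that $|u_k|\le2B+1$ and $|v_k^*|\le5B+2$.

**The budget.** Step 2 runs $2K$ sequences of trials. By Lemma 1, the success probability in each is bounded below in terms of $B$ alone. Chernoff bounds for binomial and geometric sums give constants $C_2,C_3$, depending on $B$ but *not on $K$*, with two properties. A sequence needs more than $C_2r$ trials with probability at most $e^{-2r}$. Its first $C_2r$ trials use more than $C_3rh^2$ queries with probability at most $e^{-2r}$.

Choose $K\ge\max\{2,16C_3/\epsilon^2\}$. Since $r\ge20m$, there is an event $\mathcal G_2$, failing with probability at most $Ce^{-40m}$, on which the number of queries in Step 2 is at most
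$$2KC_3rh^2\le2KC_3\,\frac{2m}\epsilon\left(\frac{2H}K\right)^2\le\epsilon mH^2.$$

Let $\mathcal G_3$ be the event that $|M_i/N-\lambda_i|\le20$ and $|U_k-u_k|\le20$ for all $i$ and $k$. As $\lambda_i\le2H$, the Poisson Bernstein inequality gives
$$\mathbb P(|M_i/N-\lambda_i|>20)\le2e^{-100N/(H+10)}.$$
By (8), $\mathbb P(|U_k-u_k|>20)\le2\psi(r/2)e^{-10r}\le2e^{-9r}$. Hence $\mathcal G_3$ fails with probability at most $Ce^{-40m}$. Moreover,
$$\sum_i\lambda_i\le(1+2\epsilon)H,\qquad\text{and on }\mathcal G_3,\quad\sum_iM_i\le N(J+B+20K)\le(1+2\epsilon)NH. \tag{14}$$

The pilot uses at most $N_0(J+1)\le2\epsilon mH^2$ queries, Step 3 uses $N+\sum_iM_i$, and Step 4 uses $p+1$. On $\mathcal G=\mathcal G_2\cap\mathcal G_3$, the total is therefore at most $(1+7\epsilon)mH^2=n$.

**A norm on representations.** Let
$$\hat v_k=U_k-U_0-\sum_{i=1}^k(M_i/N-h).$$
Put $D=5B+20K+42$ and $\mathcal Q=[-D,D]^K$. Then $v^*\in\mathcal Q$, and $\hat v\in\mathcal Q$ on $\mathcal G_3$. For a function $F$ on $\mathcal Q$ with a given representing measure $\mu$, write
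$$\|F\|=\int\omega\,d|\mu|,\qquad\omega(a+i\xi)=\exp\{R|\xi|_*+(D+40)|a|_1\}.$$
Since $\omega$ is submultiplicative, $\|F\tilde F\|\le\|F\|\,\|\tilde F\|$. On $\mathcal Q$, we have $|F|\le\|F\|$, and $F$ is Lipschitz with constant $C\|F\|$.

By Lemma 2 and (13), $\|\tau\|\le Cw_K\le e^{-40}$. Also $F_k\ge e^{-2D}$ on $\mathcal Q$, and $0\le\hat q_j\le\hat q_0=1$. Put $\alpha_k=w_k$ for $k<K$, and $\alpha_K=Iw_K$. Then
$$\|\Psi\|\le C,\qquad\|P_k\|\le C\alpha_k,\qquad P_k\ge c\alpha_k\ \text{ on }\mathcal Q,\qquad\sum_{k=0}^KP_k=1. \tag{15}$$

**The posterior.** On $\mathcal G_3$, Lemma 3(ii) and (15) give $P_k^\sharp\ge(c-C/m)\alpha_k\ge0$. Since $w_{k^*}\ge1/K$, they also give
$$1-\sum_{k\ne k^*}P_k^\sharp\ge P_{k^*}(\hat v)-C/m\ge0.$$
Thus Step 6 uses a valid probability vector on $\mathcal G_3$.

Step 4 is independent of Steps 2 and 3. Conditionally on Step 4, Lemma 3(i) shows that index $k$ is selected with probability $P_k(v^*)+O(\delta_0)$. Each query in Step 4 succeeds with probability $q$. Hence $\mathbb E\hat q_j=q^j$, and $\hat q_j$ is independent of $I$. It follows that, at $v^*$,
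$$\mathbb EP_K=q\tau\sum_{j=0}^p(-q\tau)^j=\frac{q\tau}{1+q\tau}+O(e^{-40m}).$$
By (9), each index $k$ is therefore selected with probability $\mathcal Z_k/\mathcal Z+O(\delta_0)$.

For $k<K$, the point $X_k$ has law $\gamma_k/\mathcal Z_k$ and is independent of the selected index. Index $K$ can be selected only if $I=1$. Given $I=1$, the point $X_K$ has law $\gamma_K/\mathcal Z_K$ and is again independent of the index. The output is thus within total variation distance $C\delta_0$ of $\sum_k\gamma_k/\mathcal Z=\pi_{\mathcal L}$. Imposing the cap and removing the conditioning on $\mathcal G_1$ add at most $Ce^{-40m}$.

**The log-evidence.** On $\mathcal G$, (12), (13), (15) and Lemma 3(ii) bound $|\tilde Y-Y_0|$ by a constant. Take this constant as $C_1$, so that $Y=\tilde Y$ on $\mathcal G$. By (9),
$$\tilde Y-\log\mathcal Z=(U_0-u_0)+\left(\Psi^\sharp-\Psi(v^*)\right)-\sum_{j=1}^p\frac{(\hat q_j-q^j)(-\tau(v^*))^j}j+O(e^{-40m}). \tag{16}$$

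Multiply (16) by $\mathbb I_{\mathcal G}$ and take expectations. The first term is centred with bounded variance, so it contributes $O(e^{-20m})$ by Cauchy–Schwarz. The second contributes $O(\delta_0)$ by Lemma 3(i). The third is centred and independent of $\mathcal G$, so it contributes zero.

For the second moment, Lemma 3(ii) gives $|\Psi^\sharp-\Psi(v^*)|\le C/m+C|\hat v-v^*|_1$ on $\mathcal G$. The variances of $U_k$ and $M_i/N$ are at most $C/m$. Also $\operatorname{Var}\hat q_j\le j/p$, because $\hat q_j$ is a U-statistic of order $j$ whose kernel has variance at most one (Hoeffding, 1948). Since $|\tau|\le e^{-40}$, (16) yields $\mathbb E[(\tilde Y-\log\mathcal Z)^2\,\mathbb I_{\mathcal G}]\le C/m$.

Finally, remove the conditioning. By Step 7 and (12), we always have $|Y-\log\mathcal Z|\le C(1+\Delta)$. The complement of $\mathcal G_1\cap\mathcal G$ has probability at most $Ce^{-40m}$. By Cauchy–Schwarz, it contributes at most $Ce^{-20m}\le C\delta_0$ to both the bias and the mean squared error. ∎

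### A.1 Technical lemmata

The first lemma rests on the fact that a sum of positive terms cannot vanish when their phases are rotated within an arc shorter than $\pi$. This does not depend on the number of terms, which is why the exponent does not depend on $K$.

**Lemma 2.** *The functions $F_0,\dots,F_K$ and $\log\Phi$ have representing measures of norm at most $C$, uniformly over probability vectors $(w_0,\dots,w_{K-1})$.*

*Proof.* For $y\in\mathbb R^K$, put $y_0=0$ and $\operatorname{osc}y=\max_{0\le k\le K}y_k-\min_{0\le k\le K}y_k$. If $\operatorname{osc}y<\pi$, then
$$\cos\left(\tfrac12\operatorname{osc}y\right)\Phi(v)\le|\Phi(v+iy)|\le\Phi(v),$$
and the argument of $\Phi(v+iy)$ lies in $[\min_ky_k,\max_ky_k]\subset(-\pi,\pi)$. Each function $F$ in the statement is therefore holomorphic on this convex tube. With $R'=(1-\epsilon/2)\pi$, it satisfies $|F(v+iy)|\le Ce^{|v|_1}$ whenever $\operatorname{osc}y\le R'$.

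Let $W(v)=\prod_{k=1}^K\cosh^8(v_k/4)$. On the tube, $|W(v+iy)|\ge ce^{2|v|_1}$. Hence $f=F/W$ satisfies $|f(v+iy)|\le Ce^{-|v|_1}$ whenever $\operatorname{osc}y\le R'$. In the Fourier integral
$$\hat f(\xi)=(2\pi)^{-K}\int f(v)e^{-i\xi\cdot v}\,dv,$$
shift $v$ to $v+iy$, with $y_k=R'(\mathbb I\{\xi_0>0\}-\mathbb I\{\xi_k>0\})$. This vector has $\operatorname{osc}y\le R'$. Since $\sum_{k=0}^K\xi_k=0$, it also has $\xi\cdot y=-R'|\xi|_*$. Thus $|\hat f(\xi)|\le Ce^{-R'|\xi|_*}$.

By Fourier inversion, $f$ is represented by the measure $\hat f(\xi)\,d\xi$ on $i\mathbb R^K$. Its norm is at most $C$, because $R'>R$. The function $W$ is a fixed finite combination of exponentials $e^{a\cdot v}$ with $a\in[-2,2]^K$, so $\|W\|\le C$. Hence $\|F\|\le\|f\|\,\|W\|\le C$. ∎

**Lemma 3.** *Condition on a pilot in $\mathcal G_1$. Let $F$ be a real function on $\mathcal Q$ with a fixed representing measure of finite norm.*

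*(i) If an event $\mathcal A$ fails with probability at most $Ce^{-40m}$, then $|\mathbb E[F^\sharp\,\mathbb I_{\mathcal A}]-F(v^*)|\le C\|F\|\delta_0$.*

*(ii) On $\mathcal G_3$, we have $|F^\sharp-F(\hat v)|\le C\|F\|/m$.*

*Proof.* For $v\in\mathcal Q$ and $z=a+i\xi\notin\mathcal T$,
$$|e^{z\cdot v}|\le\omega(z)\,e^{-R|\xi|_*-40|a|_1}\le\delta_0\,\omega(z). \tag{17}$$

Now let $z\in\mathcal T$, and put $\sigma^2=|\xi|_*^2+|a|_1^2$. The positive entries of $(\xi_0,\dots,\xi_K)$ sum to $|\xi|_*$, and the negative entries sum to $-|\xi|_*$. Therefore
$$|\zeta_i|\le\sigma\le8m,\qquad\sum_{k=0}^K|z_k|^2\le2\sigma^2.$$
By the choice of $\Xi$,
$$Q:=\frac{(1+7\epsilon)\sigma^2}{2m}\le(1-\epsilon)R|\xi|_*+|a|_1. \tag{18}$$
We also have
$$\sum_{k=0}^K\sum_{j\ge0}\frac{|z_k|^2}{(r+j)^2}\le\frac{2\sigma^2}{r-1}\le\frac{4\epsilon\sigma^2}{2m}. \tag{19}$$

(i) Direct calculation from (10) gives
$$\mathbb E|\mathcal E_z|^2=e^{2a\cdot v^*}\exp\left(\sum_{i=1}^K\frac{\lambda_i|\zeta_i|^2}N\right)\prod_{k=0}^K\frac{\psi(2a_k)}{|\psi(z_k)|^2}.$$
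Since $2|a_k|\le r/10$, (8) gives $\prod_k\psi(2a_k)\le\exp\{16|a|_1^2/(r-1)\}\le e^{|a|_1}$. Combining this with (8), (14), (18) and (19),
$$\mathbb E|\mathcal E_z|^2\le\exp\{(2D+1)|a|_1+2Q\}\le\omega(z)^2.$$
Minkowski's inequality now gives $\mathbb E(F^\sharp)^2\le\|F\|^2$. Fubini's theorem, (10) and (17) give $|\mathbb EF^\sharp-F(v^*)|\le\delta_0\|F\|$. By Cauchy–Schwarz, restricting to $\mathcal A$ changes the expectation by at most $C\|F\|e^{-20m}$, which proves (i).

(ii) By (8) and (10),
$$\mathcal E_z\,e^{-z\cdot\hat v}=\prod_{i=1}^K\left[e^{\zeta_i/N}\left(1-\frac{\zeta_i}N\right)\right]^{M_i}\ \prod_{k=0}^K\prod_{j\ge0}\left(1-\frac{z_k^2}{(r+j)^2}\right).$$
For $|x|<1$, we have $|x+\log(1-x)|\le|x|^2/(2(1-|x|))$. Since $|\zeta_i|/N\le8/H$, (14) shows that on $\mathcal G_3$ the first product has a logarithm of modulus at most $(1+3\epsilon)\sigma^2/(2m)$. Using (19) and the inequality $|\prod_j(1+x_j)-1|\le\prod_j(1+|x_j|)-1$, we obtain
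$$|\mathcal E_ze^{-z\cdot\hat v}-1|\le e^Q-1\le Qe^Q.$$
Since $\hat v\in\mathcal Q$, (18) gives
$$|\mathcal E_z-e^{z\cdot\hat v}|\le\frac{\sigma^2}m\,e^{-\epsilon R|\xi|_*-39|a|_1}\,\omega(z)\le\frac Cm\,\omega(z).$$
Integrate this bound over $\mathcal T$ with respect to $|\mu|$. On the complement of $\mathcal T$, use (17) and $\delta_0\le C/m$. This proves (ii). ∎
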